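# A Converse Distributed Internal Model Principle for Output Regulation over Directed Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The internal model principle says what a regulator must contain. We study what networked regulators must transmit. Consider at least three heterogeneous linear agents, free of local disturbances, that track an observable exosystem of order $r$ with imaginary spectrum. The agents do not know $m$ of its frequencies. One controller must work on every uniformly connected directed switching network, with no prior bound on the dwell time or the connectivity window. We prove that every link between two agents must carry at least $r+m$ real signals. This holds for all smooth time-invariant or periodic controllers, of any finite order, whose steady state is independent of the network and locally exponentially stable. When $m=0$, it also holds for all internally stable linear time-invariant or periodic controllers. The bound is attained under the classical solvability conditions. We obtain the same bound under any prescribed dwell time for identical, analytic, diffusively coupled generators that must work for any number of agents. Finally, the steady-state hypothesis cannot be dropped: for a cyclic exosystem, a nonlinear controller that also transmits its confidence needs only two signals when $m=0$, and four otherwise.

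## I. Introduction

In distributed output regulation, agents with different dynamics track signals produced by an exosystem that only some of them can hear. The problem includes leader-following consensus and synchronization. It is hardest when the network is directed, changes with time, and is connected only in the union over time windows.

The centralized problem has a theory in both directions. A stabilizing controller that contains a suitable model of the exosystem regulates robustly, and every robust linear regulator contains such a model [1], [2]. For synchronization, Wieland, Sepulchre and Allgöwer [3] showed that diffusively coupled linear agents must likewise contain a common model. These necessity results concern the dynamics inside a controller. They do not say how much has to pass between controllers.

The standard designs for directed switching networks give each agent a local copy of the exosystem and exchange its whole state [4], [5]. If the exosystem's dynamics are not known to all agents, they are exchanged as well [6], [7]. Cai [8] also ran consensus on the eigenvalues of the internal model, and so obtained robust regulation of non-minimum-phase agents. He proposed a *distributed internal model principle*, by which convergence of the local internal models is sufficient for regulation. Kawamura, Cai and Kishida [9, Remarks 7 and 8] observed that, for an exosystem in companion form, the messages can be reduced to the state and one number per frequency. The observer of [10] needs only the output of an uncertain leader, but it too estimates the state and the parameters and then distributes them.

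Shorter messages suffice on more restricted networks. Partial-state coupling works when the links among agents are undirected [11], [12], and one scalar suffices for consensus on a fixed undirected graph [13]. For directed networks, Scardovi and Sepulchre [4] gave simulations in which static output coupling fails, and Tuna [14] proved impossibility results for static gains. These results leave open whether additional controller states, nonlinear encoding or time multiplexing can shorten the messages.

In this paper we prove a converse to the principle of [8]. For the controllers described in the abstract, the exosystem's state and unknown frequencies must be transmitted on every link between agents. The least message dimension is exactly $r+m$ (Theorem 1). The agents may use different controllers of any order, recognize their neighbors, and send a different message on each link. We know of no earlier bound of this kind for dynamic controllers. The lower bound is the main contribution; the matching controller combines known techniques.

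Two further results examine the hypotheses. Theorem 1 uses arbitrarily short contacts between agents. Theorem 2 shows that prescribing a dwell time does not help identical, analytic, diffusively coupled generators if the number of agents is arbitrary. Theorem 3 shows that, for a cyclic exosystem, at most four signals suffice once the controller's steady state may depend on the network.

Section II states the problem, and Section III defines the controllers. Section IV proves Theorem 1, and Section V proves Theorems 2 and 3. An example and conclusions follow in Sections VI and VII.

## II. Problem Formulation

Let $\mathcal V=\{1,\dots,N\}$ index the agents, and let node $0$ be the exosystem. A *network* is a right-continuous, piecewise constant digraph $\mathcal G(t)$ on $\mathcal V\cup\{0\}$, with no self-loops and no edges into $0$. An edge $j\to i$ means that $i$ hears $j$. Write $\mathcal N_i(t)$ for the set of nodes that $i$ hears. An agent is *isolated* when it hears nobody; others may still hear it.

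A network is *admissible* if there are $\tau,T_c>0$ such that

- each interval between switches has length at least $\tau$, the *dwell time*;
- every node is reachable from $0$ in the union of $\mathcal G(t)$ over any interval of length $T_c$.

The constants may depend on the network. We use unit edge weights. Our lower bounds therefore also apply to designs that must handle general weights.

Agent $i$ is the linear system
$$
\dot x_i=A_ix_i+B_iu_i+P_iw_0,\qquad y_i=C_ix_i+D_iu_i,\qquad z_i=y_i+Q_iw_0, \tag{1}
$$
with state $x_i\in\mathbb R^{n_i}$, measured output $y_i$ and regulated output $z_i\in\mathbb R^{q_i}$. The exosystem is
$$
\dot w_0=S(\omega_0)w_0,\qquad S(\omega)=\operatorname{diag}(S_*,\omega^1R,\dots,\omega^mR),\qquad R=\begin{bmatrix}0&1\\-1&0\end{bmatrix}, \tag{2}
$$
with $w_0\in\mathbb R^r$. The block $S_*$ is known and may be absent. The constant vector $\omega_0$ lies in a known nonempty open set $\Omega\subseteq\mathbb R^m$. The case $m=0$ is that of a known exosystem. An agent that hears node $0$ receives all of $\chi_0:=(w_0,\omega_0)$.

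*Problem.* Find a distributed controller, independent of $\omega_0$ and of the network, that achieves *regulation*: $z_i(t)\to0$ for all $i$, all $\omega_0\in\Omega$, all admissible networks and all initial conditions. Determine how many real signals each link between agents must carry.

Regulation is *robust* if, for each $\omega_0$, it persists when $(A_i,B_i,C_i,D_i,P_i)$ vary in a neighborhood of their nominal values.

Notation: $\rho(\cdot)$ is the spectral radius. A matrix is *Schur* if its spectral radius is less than one, and *cyclic* if its minimal and characteristic polynomials agree.

## III. Structure of Distributed Controller

We use the following assumptions, for all $i\in\mathcal V$ and $\omega\in\Omega$.

(A1) The pair $(A_i,B_i)$ is stabilizable.

(A2) The pair $(C_i,A_i)$ is detectable.

(A3) The spectrum of $S_*$ is imaginary. The numbers $\omega^k$ are positive and distinct, and no $\sqrt{-1}\,\omega^k$ is an eigenvalue of $S_*$.

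(A4) The matrix $\begin{bmatrix}A_i-\lambda I&B_i\\C_i&D_i\end{bmatrix}$ has full row rank at every eigenvalue $\lambda$ of $S(\omega)$.

(A5) The pair $(Q,S(\omega))$ is observable, where $Q$ stacks $Q_1,\dots,Q_N$.

The first four are standard. The fifth says that each mode of the exosystem matters to at least one agent.

**General distributed controllers.** Let $\chi_i$ collect the plant and controller states of agent $i$. With $P_i=0$, closing the local loops gives
$$
\begin{aligned}
\dot\chi_i&=f_i^{\mathcal N}\big(t,\chi_i,(\mu_{ij})_{j\in\mathcal N}\big),\qquad \mathcal N=\mathcal N_i(t),\\
y_i&=g_i^{\mathcal N}\big(t,\chi_i,(\mu_{ij})_{j\in\mathcal N}\big),\\
\mu_{ij}&=h_{ij}(t,\chi_j)\in\mathbb R^{d_{ij}},\qquad \mu_{i0}=\chi_0.
\end{aligned}\tag{3}
$$
A disturbance adds $P_iw_0$ to the equation for $x_i$. We call $\mu_{ij}$ the *message* from $j$ to $i$, and $d_{ij}$ its *dimension*. The maps are $C^2$ on open finite-dimensional domains and have a common period $T_0$ in $t$. This includes time-invariant controllers, as well as periodic schedules driven by a common clock. Write $\chi=(\chi_1,\dots,\chi_N)$.

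We consider two classes.

1. The controller is *linear and internally stable* if $m=0$, the maps in (3) are linear in the states and messages, and $w_0=0$ implies $\chi(t)\to0$ on every admissible network.

2. The controller is *regular* if there is a $C^1$ map $\pi(t,\chi_0)$, of period $T_0$ in $t$, with the following properties for every solution $\chi_0(t)$ of (2).
   - On every digraph, $\chi(t)=\pi(t,\chi_0(t))$ solves the closed loop with $z=0$.
   - On every admissible network this solution is locally exponentially stable. That is, there are $c,\lambda>0$ such that the deviation from it obeys $|\tilde\chi(t)|\le ce^{-\lambda t}|\tilde\chi(0)|$ whenever $\tilde\chi(0)$ is small enough.

The first property of a regular controller says that the regulator equations have a solution that does not depend on the network. Consensus-based designs have such a solution because their coupling terms vanish at agreement.

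We next describe a controller with $d_{ij}=r+m$. It has the two-part structure of [8].

**Distributed exosystem generator.** Following [6]–[9], agent $i$ sends $(w_i,\omega_i)$ and runs
$$
\dot w_i=S(\omega_i)w_i+\sum_{j\in\mathcal N_i}(w_j-w_i),\qquad \dot\omega_i=\sum_{j\in\mathcal N_i}(\omega_j-\omega_i). \tag{4}
$$

**Distributed dynamic compensator.** In [8], the estimated eigenvalues are steered around the transmission zeros, along arcs whose radius depends on the true spectrum. We instead use forwarding [15], which gives a gain that is smooth for all $\omega_i\in\mathbb R^m$. We omit the index $i$ from the matrices.

Let $G_*$ consist of $q$ companion blocks of the minimal polynomial of $S_*$, and put
$$
H_*=I_q\otimes(0,\dots,0,1)^\top,\quad G(\omega)=I_q\otimes\operatorname{diag}(\omega^1R,\dots,\omega^mR),\quad H=I_q\otimes(0,1,\dots,0,1)^\top .
$$
For $\omega\in\Omega$, the pairs $(G_*,H_*)$ and $(G(\omega),H)$ together form a $q$-copy internal model of $S(\omega)$. We use two classical facts [1], [16, Ch. 1].

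- (F1) Under (A1) and (A4), the plant followed by a $q$-copy internal model is stabilizable.
- (F2) If a Hurwitz linear closed loop contains such a model driven by $z$, then $z=0$ in steady state.

Put $\bar B=\begin{bmatrix}B\\H_*D\end{bmatrix}$. By (F1), applied to $S_*$, choose $K_*$ so that
$$
\bar A=\begin{bmatrix}A&0\\H_*C&G_*\end{bmatrix}+\bar BK_*
$$
is Hurwitz. Put $\bar C=[C\ \ 0]+DK_*$, and define $M(\omega)$ and $\hat B(\omega)$ by
$$
M\bar A-G(\omega)M+H\bar C=0,\qquad \hat B=HD+M\bar B .
$$
Since $G(\omega)$ is skew-symmetric, these are well defined and analytic on all of $\mathbb R^m$. Choose $L$ with $A-LC$ Hurwitz. With $e=y_i+Q_iw_i$ and $\bar x=(\hat x,\eta_*)$, the compensator is
$$
\begin{aligned}
\dot{\hat x}&=A\hat x+Bu_i+L(y_i-C\hat x-Du_i),\\
\dot\eta_*&=G_*\eta_*+H_*e,\qquad \dot\eta=G(\omega_i)\eta+He,\\
u_i&=K_*\bar x-\hat B(\omega_i)^\top\big(\eta+M(\omega_i)\bar x\big).
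\end{aligned}\tag{5}
$$

**Lemma 1.** *Let (A1)–(A4) hold and $\omega_0\in\Omega$. For all plant data near the nominal ones, if $\omega_i-\omega_0$ and $w_i-w_0$ tend to zero exponentially, then so does $z_i$ under (5).*

*Proof.* First take the nominal plant, freeze $\omega_i=\omega_0$, and set $w_i=w_0=0$. The observer error is autonomous and stable, so we may take $\hat x=x$. For $u_i=K_*\bar x+v$ and $\zeta=\eta+M\bar x$,
$$
\dot{\bar x}=\bar A\bar x+\bar Bv,\qquad \dot\zeta=G\zeta+\hat Bv .
$$
By (F1), $(G,\hat B)$ is stabilizable. Since $G$ is skew-symmetric, the pair is controllable and $G-\hat B\hat B^\top$ is Hurwitz. Hence the frozen closed-loop matrix $\mathcal M(\omega_0)$ is Hurwitz. It remains so for nearby plant data.

Let $\psi=(x_i,\hat x,\eta_*,\eta)$. For $\omega_i=\omega_0$ and $w_i=w_0$, the Sylvester equation gives a steady state $\psi=X(\omega_0)w_0$, on which $z_i=0$ by (F2). In general, $\tilde\psi=\psi-X(\omega_0)w_0$ satisfies
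$$
\dot{\tilde\psi}=\mathcal M(\omega_i)\tilde\psi+\big(\mathcal M(\omega_i)-\mathcal M(\omega_0)\big)X(\omega_0)w_0+\mathcal B(w_i-w_0) \tag{6}
$$
for a constant matrix $\mathcal B$. The difference $\mathcal M(\omega_i)-\mathcal M(\omega_0)$ decays exponentially, and $w_0$ grows at most polynomially. Gronwall's inequality gives exponential decay of $\tilde\psi$, and hence of $z_i$. $\square$

## IV. Main Result

A *test reference* is a solution $\chi_0^*(t)=(w^*(t),\omega^*)$ of (2) such that the $S_*$-component of $w^*$ is zero, its $m$ harmonic components are nonzero, and the entries of $\omega^*$ are rational multiples of $2\pi/T_0$. Test references exist because $\Omega$ is open. For $m=0$, the test reference is $w^*=0$.

**Theorem 1.** *Let (A1)–(A5) hold.*

*(i) The time-invariant controller (4), (5) achieves robust regulation with $d_{ij}=r+m$. It is regular, and for $m=0$ it is linear and internally stable.*

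*(ii) Let $N\ge3$ and $P_i=0$ for all $i$. Suppose that a controller (3) is regular, or that it is linear, internally stable and achieves regulation. Then*
$$
d_{ij}\ge r+m\qquad\text{for all distinct } i,j\in\mathcal V .
$$

*(iii) In the regular case of (ii), fix a test reference and distinct $i,j\in\mathcal V$. For an open dense set of times $t$, the steady-state message*
$$
(w_0,\omega_0)\longmapsto h_{ij}\big(t,\pi_j(t,w_0,\omega_0)\big)
$$
*has injective derivative at $\chi_0^*(t)$.*

*Remark 1.* Part (iii) is the converse principle: near a test reference, the value of one message at one typical instant determines the exosystem's state and all its unknown frequencies. Parts (ii) and (iii) require no robustness to plant perturbations. Uncertainty about the network alone forces the conclusion.

*Remark 2.* For $m$ sinusoids of unknown frequency, the least dimension is $3m$. The reduction in [9] is therefore optimal among regular controllers. In the setting of (ii), a regular controller cannot exchange only the estimates $w_i$ and infer the frequencies from them. Even for a known exosystem, no internally stable linear controller can regulate by exchanging outputs of dimension less than $r$.

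*Remark 3.* The proof rests on a conflict. A message of low dimension nearly hides some direction of the exosystem during a short contact. A receiver that recovers this direction from short contacts must amplify differences between successive messages. With a third agent serving as memory, the network can create such differences. Stability on all networks bounds the amplification.

We need three lemmas, proved in the Appendix. The first is a known argument of Burnside type; see [17].

**Lemma 2.** *Let $\mathcal S$ be a semigroup of real matrices that contains $I$ and has no nontrivial common invariant subspace. If $\operatorname{tr}(E\Phi)$ is bounded over $\Phi\in\mathcal S$ for some nonzero $E\in\operatorname{span}\mathcal S$, then $\mathcal S$ is bounded.*

**Lemma 3.** *Let $\mathcal F$ be a finite family of affine maps of a finite-dimensional real space. Suppose that $a_0,a_1\in\mathcal F$ satisfy $a_0^n(y)\to y_0$ and $a_1^n(y)\to y_1$ for every $y$. Then there are $\varepsilon>0$, an integer $L_0$, and points $y^\pm$ with $y^+-y^-=\varepsilon(y_1-y_0)$, such that the following holds. For every $L\ge L_0$ and every $y\in\{y_0\}\cup\{a(y^\pm):a\in\mathcal F\}$, both $y^+$ and $y^-$ are convex combinations of images of $y$ under $L$-fold compositions of maps in $\mathcal F$.*

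**Lemma 4.** *(a) If $b_n=\sum_kp_k(n)\lambda_k^n$ is a finite sum with polynomials $p_k$ and $|\lambda_k|=1$, then $|b_0|\le\limsup_n|b_n|$.*

*(b) (Cf. [18].) If $\Delta_n\cdots\Delta_1\to0$ for every sequence drawn from a finite set of matrices, then the convergence is uniform over all such sequences.*

The main step is a result on periodic linear systems. The plant matrices play no role in it, and we reuse their letters. Consider
$$
\begin{aligned}
\dot x_0&=A_0(t)x_0,\qquad x_0\in\mathbb R^p,\\
\dot x_i&=A_i^{\mathcal N}(t)x_i+\sum_{j\in\mathcal N}B_{ij}^{\mathcal N}(t)C_{ij}(t)x_j,\\
z_i&=H_i^{\mathcal N}(t)x_i+\sum_{j\in\mathcal N}H_{ij}^{\mathcal N}(t)x_j+\bar Q_ix_0,
\end{aligned}\tag{7}
$$
with $\mathcal N=\mathcal N_i(t)$ and $T$-periodic $C^1$ coefficients. Let $J$ be the transition matrix of $A_0$ over $[0,T]$. Assume the following.

- (H1) On every admissible network, $x_0=0$ implies $x_i(t)\to0$ for all $i$.
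- (H2) On every admissible network, $z(t)\to0$ for all initial conditions.
- (H3) The spectrum of $J$ lies on the unit circle. The only solution $x_0(\cdot)$ with $\bar Q_ix_0(t)=0$ for all $i$ and all $t\ge0$ is zero.

By (H1), an agent that hears only node $0$ has a Schur transition matrix over one period. Hence there is a unique matrix $\Pi_i$ such that, for this agent, $x_i(0)=\Pi_ix_0(0)$ implies $x_i(T)=\Pi_ix_0(T)$. Let $\Phi_i^{\mathcal N}(t,s)$ be the transition matrix of $A_i^{\mathcal N}$, and define
$$
\Gamma_{ij}(t)=C_{ij}(t)\,\Phi_j^{\emptyset}(t,0)\,\Pi_j .
$$
This is the message sent by an isolated agent $j$ that starts in steady state.

**Proposition 1.** *Let $N\ge3$ and let (H1)–(H3) hold. For distinct $i,j\in\mathcal V$, the matrix $\Gamma_{ij}(t)$ is injective on an open dense subset of $(0,T)$.*

*Proof.* **Step 1: a steady state common to all networks.** Let $X=X_1\oplus\dots\oplus X_N$ be the state space of the agents. Regard each $X_i$ as a subspace of $X$, and put $\Pi=\sum_i\Pi_i$.

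A *word* of length $\ell$ is a network on $[0,\ell T)$ with finitely many switches. It maps the state $(x,\theta)\in X\times\mathbb R^p$ to $(\Phi x+\Psi\theta,J^\ell\theta)$. The matrices $\Phi$ form a semigroup $\mathcal S$ containing $I$.

Call *star* the digraph in which every agent hears only node $0$. Replace a short final piece of a word by the star and repeat the result periodically. This network is admissible. By (H1) and continuity,
$$
\rho(\Phi)\le1\qquad\text{for all }\Phi\in\mathcal S. \tag{8}
$$

We claim that the solution from $(\Pi\theta,\theta)$ has $z=0$ under every word. Follow the word by $k\ge1$ periods of the star, and repeat periodically. Let $\Phi_\star$ be the Schur matrix of one star period. This admissible periodic network has a steady-state matrix $\Pi^{(k)}$, which satisfies
$$
\Pi^{(k)}-\Pi=\Phi_\star^k\big(\Phi\Pi^{(k)}+\Psi-\Pi J^\ell\big)J^{-k-\ell}.
$$
Since $\|J^{-k}\|$ grows at most polynomially, $\Pi^{(k)}\to\Pi$. Along the solution from $(\Pi^{(k)}\theta,\theta)$, the output at time $t+n(k+\ell)T$ has the form $Z(t)J^{n(k+\ell)}\theta$. It tends to zero by (H2), so it vanishes at $n=0$ by Lemma 4(a). Letting $k\to\infty$ proves the claim.

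Let $U$ be the subspace of those $x\in X$ for which the solution from $(x,0)$ has $z=0$ under every word. It is $\mathcal S$-invariant. Write $\equiv$ for equality modulo $U$. The claim gives $\Phi\Pi+\Psi\equiv\Pi J^\ell$ for every word.

Put $F_i=\Phi_i^\emptyset(T,0)$. Take one period in which $i$ is isolated and all other agents hear only node $0$. The others remain exactly in steady state, so
$$
F_i\Pi_i\equiv\Pi_iJ. \tag{9}
$$
Next take one period in which $j$ is isolated, while $i$ hears only $j$ on a subinterval and is isolated otherwise. Agent $i$ undergoes a map $x_i\mapsto Dx_i+Mx_j$. Let the remaining agents hear only node $0$, and use (9) for $j$. This gives
$$
D\Pi_i+M\Pi_j\equiv\Pi_iJ. \tag{10}
$$
Both $F_i$ and $D$ are restrictions to $X_i$ of elements of $\mathcal S$. They therefore preserve $W\cap X_i$ for every $\mathcal S$-invariant subspace $W$.

**Step 2: invariant subspaces.** Let $W\supseteq U$ be $\mathcal S$-invariant. We claim that
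$$
\Theta(W):=\{\theta:\Pi_j\theta\in W\}
$$
is $J$-invariant and independent of $j$.

Invariance follows from (9). For independence, let $\Phi\in\mathcal S$ correspond to the single edge $j\to i$ held for a full period. Its restriction $D$ to $X_i$ is Schur. To see this, apply (H1) to the fixed digraph in which $i$ hears only $j$ and the other agents hear only $0$. By (9) and (10),
$$
\Phi^n\Pi_j\theta\equiv(\Pi_i+\Pi_j)J^n\theta-D^n\Pi_i\theta .
$$
If $\Pi_j\theta\in W$, it follows that $\Pi_iJ^n\theta\to0$ in $X/W$. Lemma 4(a) gives $\Pi_i\theta\in W$, as claimed.

Moreover, $\Theta(U)=0$. Indeed, if $\theta\in\Theta(U)$, then $\Pi\theta\in U$. Hence the solution from $(0,\theta)$ has $z=0$ under every word. On the digraph with no edges this reads $\bar Q_ix_0(t)=0$ for all $i$ and $t$, so $\theta=0$ by (H3).

**Step 3: a hidden direction.** The set where $\Gamma_{ij}(t)$ is injective is open. Suppose that it is not dense. After relabeling, $\Gamma:=\Gamma_{12}$ has a nonzero kernel throughout an open interval.

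Choose a maximal chain $U=X^0\subset\dots\subset X^\kappa=X$ of $\mathcal S$-invariant subspaces. By (8) and Lemma 2 with $E=I$, the semigroup is bounded on each $X^k/X^{k-1}$.

Shrink the interval so that $\Gamma(t)$ has constant rank on each $\Theta(X^k)$. Take the least $k$ for which it is not injective there. Then $k\ge1$. Put
$$
V=X^k,\qquad W=X^{k-1},\qquad \Theta=\Theta(V),\qquad \Theta'=\Theta(W).
$$
By constant rank, there is a nonvanishing $C^1$ curve $v(t)\in\Theta$ on some interval $[t_1-\eta_0,t_1]\subset(0,T)$ with
$$
\Gamma(t)v(t)=0. \tag{11}
$$
Write $v=v(t_1)$. Minimality of $k$ gives $v\notin\Theta'$. We may thus fix a linear functional $\nu$ on $X$ that vanishes on $W$ and satisfies $\nu\Pi_1v=1$.

On $V$, define $\|x\|=\sup_{\Phi\in\mathcal S}\operatorname{dist}(\Phi x,W)$. This is a finite seminorm with kernel $W$. No element of $\mathcal S$, or of its convex hull, increases it.

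By (9), $\|\Pi_1J^n\theta\|\le\|\Pi_1\theta\|$ for $\theta\in\Theta$. Thus $J$ is power bounded on $\Theta/\Theta'$. Its spectrum lies on the unit circle, so it is an isometry for some Euclidean norm $|\cdot|$ on $\Theta/\Theta'$. We use the same symbol for the dual norm.

**Step 4: stability bounds the total influence of the messages.** For $0<\tau\le\eta_0$, a *pulse* of width $\tau$ is the word of length one whose only edge is $2\to1$ on $[t_1-\tau,t_1)$. It maps $x_1$ to $D_\tau x_1+M_\tau x_2$.

Given widths $\tau_n$ and integers $L_n$ for $n=1,\dots,K$, define
$$
\nu_0=\nu|_{X_1},\qquad \nu_n=\nu_{n-1}F_1^{L_n}D_{\tau_n},\qquad g_n=\nu_{n-1}F_1^{L_n}M_{\tau_n}\Pi_2|_\Theta,\qquad s_n=\sum_{l=1}^n(L_l+1).
$$
Each $\nu_n$ vanishes on $W\cap X_1$. By (10), each $g_n$ vanishes on $\Theta'$. We show that there are $L_0$ and $c$ such that
$$
\sum_{n=1}^K|g_n|\le c \tag{12}
$$
for all $K$, all widths $\tau_n$, and all $L_1,\dots,L_K\ge L_0$.

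Set $x_0=0$ and consider states $x_1+Y\theta+\Pi_3\theta$ modulo $U$. Here $x_1\in X_1$, and $Y$ is a linear map from $\mathbb R^p$ to $X_2/(X_2\cap U)$. Consider three words of length one: no edges, the single edge $0\to2$, and the single edge $3\to2$. By (9) and (10), each maps such a state to
$$
F_1x_1+a(Y)J\theta+\Pi_3J\theta ,
$$
where, respectively,
$$
a(Y)=F_2YJ^{-1},\qquad a(Y)=D'YJ^{-1},\qquad a(Y)=\Pi_2+D''(Y-\Pi_2)J^{-1}.
$$
The matrices $D'$ and $D''$ are Schur. The iterates of the last two maps therefore converge to $0$ and $\Pi_2$.

Lemma 3 supplies $L_0$ and $Y^\pm$ with $Y^+-Y^-=\varepsilon\Pi_2$. For each $L\ge L_0$, each $Y\in\{0,F_2Y^\pm J^{-1}\}$ and each sign $\sigma$, some element of the convex hull of $\mathcal S$ acts as
$$
x_1+Y\theta+\Pi_3\theta\ \longmapsto\ F_1^Lx_1+(Y^\sigma+\Pi_3)J^L\theta .
$$
Call this operation *setting the sign to $\sigma$ in $L$ periods*.

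Fix $\theta\in\Theta$ and signs $\sigma_1,\dots,\sigma_K$, and put $\sigma_0=+$. Start from $\Pi_3J^{-s_K-L_0}\theta\in V$, and set the sign to $\sigma_K$ in $L_0$ periods. Then, for $n=K,K-1,\dots,1$, apply the pulse of width $\tau_n$ and set the sign to $\sigma_{n-1}$ in $L_n$ periods. This is possible because a pulse changes $Y^\sigma$ to $F_2Y^\sigma J^{-1}$. The value of $\nu$ on the final state is
$$
\sum_{n=1}^K\nu_{n-1}F_1^{L_n}M_{\tau_n}Y^{\sigma_n}J^{-s_n}\theta+\nu(Y^++\Pi_3)\theta .
$$
None of the operations increases the seminorm, and $J$ is an isometry on $\Theta/\Theta'$. Hence this value has modulus at most $c_1|\theta|$, with $c_1$ independent of all the choices.

Subtract the same expression with $\sigma_1,\dots,\sigma_K$ reversed. We obtain
$$
\varepsilon\Big|\sum_{n=1}^K\sigma_n\,g_nJ^{-s_n}\theta\Big|\le2c_1|\theta| .
$$
For each $\theta$ in an orthonormal basis of $\Theta/\Theta'$, choose the signs so that all terms are nonnegative. Summing over the basis and using $|g_nJ^{-s_n}|=|g_n|$ gives (12).

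**Step 5: short pulses carry little information about $v$.** Fix $0<\eta\le\eta_0$. Variation of constants gives
$$
M_\tau\Pi_2=\int_{t_1-\tau}^{t_1}\Phi_1^\emptyset(T,t_1)\,\Phi_1^{\{2\}}(t_1,s)\,B_{12}^{\{2\}}(s)\,\Gamma(s)\,ds .
$$
The integrand does not depend on $\tau$. For a functional $\lambda$ on $X_1$ that vanishes on $W\cap X_1$, let $g_\lambda(\tau)=\lambda M_\tau\Pi_2|_\Theta$, regarded as a functional on $\Theta/\Theta'$. We have $g_\lambda(0)=0$ and, by (11),
$$
\frac{d}{d\tau}\big[g_\lambda(\tau)v(t_1-\tau)\big]=-g_\lambda(\tau)\dot v(t_1-\tau).
$$
Let $b$ be the maximum of $|\dot v|$ on $[t_1-\eta_0,t_1]$. Integrating, and using $|v-v(t_1-\tau)|\le b\eta$, we obtain
$$
|g_\lambda(\tau)v|\le2b\eta\max_{[0,\eta]}|g_\lambda|\qquad(0\le\tau\le\eta).
$$
The continuous functions $g_\lambda$ on $[0,\eta]$ form a finite-dimensional space. By compactness of its unit sphere, there is a finite set $\mathcal T\subset(0,\eta]$ such that $\max_{\mathcal T}|g_\lambda|\ge\frac12\max_{[0,\eta]}|g_\lambda|$ for every $\lambda$. So for each $\lambda$ there is $\tau\in\mathcal T$ with
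$$
|g_\lambda(\tau)v|\le4b\eta\,|g_\lambda(\tau)|. \tag{13}
$$

Since $J$ is an isometry on $\Theta/\Theta'$, the integers $s$ with $|J^{-s}v-v|\le\eta$ have bounded gaps. Choose a bounded sequence $L_n\ge L_0$ so that every $s_n$ is such an integer. Then choose $\tau_n\in\mathcal T$ recursively by (13), with $\lambda=\nu_{n-1}F_1^{L_n}$. It follows that
$$
|g_nJ^{-s_n}v|\le(4b+1)\eta\,|g_n|. \tag{14}
$$

By (9) and (10), $g_n=\nu_{n-1}\Pi_1J^{L_n+1}-\nu_n\Pi_1$ on $\Theta$. Telescoping gives
$$
1=\nu\Pi_1v=\sum_{n=1}^Kg_nJ^{-s_n}v+\nu_K\Pi_1J^{-s_K}v. \tag{15}
$$

The matrices $F_1^{L_n}D_{\tau_n}$ lie in a finite set. Every infinite sequence from this set describes agent 1 on an admissible network: agent 1 hears agent 2 during the pulses, while all other agents hear only node $0$ and remain at zero. By (H1) and Lemma 4(b), $\nu_K\to0$. The last term of (15) therefore tends to zero, since $\nu_K\Pi_1$ vanishes on $\Theta'$ and $|J^{-s_K}v|=|v|$.

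Now (12), (14) and (15) give $1\le c(4b+1)\eta$. The constants $b$ and $c$ do not depend on $\eta$. This is a contradiction for small $\eta$. $\square$

*Proof of Theorem 1.* (i) On an admissible network, the system $\dot\xi_i=\sum_{j\in\mathcal N_i}(\xi_j-\xi_i)$ with $\xi_0=0$ is uniformly exponentially stable [19]. Let $\Phi_c(t,s)$ be its transition matrix. In particular, $\omega_i-\omega_0$ decays exponentially. The errors $\tilde w_i=w_i-w_0$ satisfy
$$
\dot{\tilde w}_i=S(\omega_0)\tilde w_i+\sum_{j\in\mathcal N_i}(\tilde w_j-\tilde w_i)+\big(S(\omega_i)-S(\omega_0)\big)(\tilde w_i+w_0).
$$
Without the last term, the transition matrix is $\Phi_c(t,s)\otimes e^{S(\omega_0)(t-s)}$, which is uniformly exponentially stable. As in [7], [8], Gronwall's inequality gives exponential decay of $\tilde w_i$. Lemma 1 yields robust regulation.

For small initial errors, these estimates and the one for (6) are proportional to the initial error. Hence the controller is regular, with steady state $(\psi,w_i,\omega_i)=(X(\omega_0)w_0,w_0,\omega_0)$. For $m=0$, it is linear and internally stable.

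(ii), (iii) In the linear case, (3) has the form (7) with $p=r$. Hypotheses (H1) and (H2) hold by assumption, and (H3) follows from (A3) and (A5). Since $\Gamma_{ij}$ has $d_{ij}$ rows, Proposition 1 gives $d_{ij}\ge r$.

In the regular case, take a test reference and a multiple $T$ of $T_0$ that is a period of it. Linearize (2) and (3), together with $\dot\omega_0=0$, along $\chi_0^*(t)$ and $\pi(t,\chi_0^*(t))$. The result has the form (7), with $p=r+m$ and $C_{ij}=\partial h_{ij}/\partial\chi_j$.

Differentiating the exponential stability estimate with respect to the initial state gives (H1). Differentiating the steady state shows that $x(t)=\frac{\partial\pi}{\partial\chi_0}(t,\chi_0^*(t))\,x_0(t)$ solves (7) with $z=0$ on every digraph. Together with (H1), this gives (H2).

The solutions $x_0=(\delta w,\delta\omega)$ of the linearized exosystem have constant $\delta\omega$ and
$$
\delta w(t)=e^{S(\omega^*)t}\delta w(0)+t\operatorname{diag}(0,\delta\omega^1R,\dots,\delta\omega^mR)\,w^*(t).
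$$
So the spectrum of $J$ lies on the unit circle. Suppose that $Q\,\delta w(t)=0$ for all $t\ge0$. By (A3), terms of the form $t$ times a sinusoid of frequency $\omega^{*k}$ arise only from the second summand. Each harmonic component of $w^*$ is nonzero, so (A5) forces $\delta\omega=0$. It then forces $\delta w(0)=0$. Thus (H3) holds.

By uniqueness, $\Pi_j=\frac{\partial\pi_j}{\partial\chi_0}(0,\chi_0^*(0))$. Hence $\Gamma_{ij}(t)$ is the derivative in (iii), multiplied on the right by the invertible transition matrix of $A_0$. Proposition 1 and periodicity prove (iii), and therefore (ii). $\square$

## V. Role of the Hypotheses

### A. A prescribed dwell time

The proof above uses arbitrarily short pulses. We now fix the dwell time and let the number of agents vary. Consider identical generators
$$
\dot\zeta_i=f\Big(t,\zeta_i,\sum_{j\in\mathcal N_i}\big(h(t,\zeta_j)-h(t,\zeta_i)\big)\Big),\qquad i=0,\dots,N, \tag{16}
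$$
where $\zeta_i\in\mathbb R^n$ and $h$ takes values in $\mathbb R^d$. The maps $f$ and $h$ are real analytic and $T$-periodic in $t$. Let $\zeta^*$ be a $T$-periodic, possibly constant, solution of $\dot\zeta=f(t,\zeta,0)$. Let $p$ be the number of its Floquet multipliers on the unit circle, counted with algebraic multiplicity.

**Theorem 2.** *Fix $\tau>0$ and set $\zeta_0=\zeta^*$. Suppose that the solution $\zeta_1=\dots=\zeta_N=\zeta^*$ of (16) is locally exponentially stable for every $N$ and every admissible network with dwell time at least $\tau$. Then $d\ge p$.*

Suppose in particular that a periodic $C^1$ map $\pi(t,\chi_0)$, with injective derivative in $\chi_0$, sends solutions of (2) to solutions of the uncoupled generator. Then $p\ge r+m$ along a test reference, and we recover the bound of Theorem 1.

*Proof.* Replace $T$ by a multiple so that $T\ge\tau$. The linearization is
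$$
\dot x_i=A(t)x_i+K(t)\sum_{j\in\mathcal N_i}(x_j-x_i),\qquad x_0=0,
$$
with analytic coefficients and $\operatorname{rank}K(t)\le d$. Let $\Phi_A$ and $\Phi_{A-K}$ be the transition matrices of $A$ and $A-K$. Put $F=\Phi_A(T,0)$ and $D=\Phi_{A-K}(T,0)$.

Taking $N=1$ shows that $F^LD^\ell$ is Schur for $L\ge0$ and $\ell\ge1$. Since $D$ is invertible, $I$ is a linear combination of $D,\dots,D^n$. Hence $\operatorname{tr}F^L$ is bounded, and $\rho(F)\le1$. Let $E$ be the spectral projection of $F$ for its eigenvalues on the unit circle. It has rank $p$ and is a polynomial in $F$.

**Step 1: circuits.** A *circuit* consists of a word on any finite set of agents, a set of input agents, and one output agent. The word has no edges from node $0$, and each of its intervals of constancy has length at least $\tau$. Start the inputs at a common state $x$ and all other agents at zero. The final state of the output agent is $gx$, and we call $g$ the *gain*.

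The set $\mathcal C$ of gains contains $0$, $I$ and $F$. It is closed under products. To realize $g_1g_2$, make each input of circuit 1 the output of its own copy of circuit 2. Run the copies simultaneously, and then run circuit 1.

For $a\in[T,2T]$, consider the word of length four with one edge $j\to i$ on $[a,3T)$. It maps $x_i$ to $D(a)x_i+(F^4-D(a))x_j$, where
$$
D(a)=F\,\Phi_{A-K}(3T,a)\,\Phi_A(a,0). \tag{17}
$$
In particular, $D(a)\in\mathcal C$. Take disjoint circuits of lengths $\ell_1,\ell_2$ and gains $g_1,g_2$. Run the first, then the second, and then this word from the second output to the first. This shows that
$$
D(a)F^{\ell_2}g_1+(F^4-D(a))\,g_2F^{\ell_1}\in\mathcal C. \tag{18}
$$

**Step 2: $\rho(Eg)\le1$ for every gain $g$.** Suppose first that the output agent, and every agent with a path to it in the union digraph, is an input. Then $g$ is a power of $F$, and the claim holds.

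Otherwise, follow the circuit by $L\ge1$ periods in which all other agents hear only the output agent. Then add $L$ periods in which the non-input agents hear only node $0$ and the inputs are isolated. The periodic repetition is admissible with dwell time at least $\tau$, so its transition matrix over one repetition is Schur.

Up to an error exponentially small in $L$, the two added phases put $F^{2L}x_{\rm out}$ in every input agent and zero in the others. Here $x_{\rm out}$ is the output agent's state at the end of the circuit. The powers of $F$ grow at most polynomially, and $F^{2L}(I-E)$ decays exponentially. Taking the trace of the $k$th power of the transition matrix therefore gives
$$
\limsup_{L\to\infty}\big|\operatorname{tr}\big((F^{2L}Eg)^k\big)\big|\le Nn .
$$
By Lemma 4(a), $|\operatorname{tr}((Eg)^k)|\le Nn$ for every $k$. Hence $\rho(Eg)\le1$.

**Step 3: simultaneous diagonalization.** Take a maximal chain of $\mathcal C$-invariant subspaces of $\mathbb R^n$. Work on a quotient of consecutive subspaces on which $E\neq0$. By Step 2 and Lemma 2, $\mathcal C$ is bounded there. In particular, $F$ is similar to an orthogonal map on the range $Z$ of $E$ in this quotient.

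For a circuit of length $\ell$ and gain $g$, put $\hat g=F^{-\ell}Eg|_Z$. Let $\hat{\mathcal C}$ be the closure of the set of these maps. It is compact and contains $0$ and $I$. Put $\hat D(a)=F^{-4}ED(a)|_Z$.

Append periods with no edges to the two circuits in (18), so that $\ell_1,\ell_2\to\infty$ and $F^{\ell_1},F^{\ell_2}\to E$. This leaves $\hat g_1,\hat g_2$ unchanged, while $g_i|_Z\to\hat g_i$. In the limit,
$$
\hat D(a)\hat g_1+(I-\hat D(a))\hat g_2\in\hat{\mathcal C}\qquad\text{for all }\hat g_1,\hat g_2\in\hat{\mathcal C}. \tag{19}
$$

Fix a basis $\{e_l\}$ of $Z$. For a functional $\nu$ on $Z$, define
$$
\varphi(\nu)=\sum_l\ \max_{\hat g,\hat g'\in\hat{\mathcal C}}\ \nu(\hat g-\hat g')e_l .
$$
This is a norm, and (19) gives
$$
\varphi\big(\nu\hat D(a)\big)+\varphi\big(\nu-\nu\hat D(a)\big)\le\varphi(\nu).
$$
If $\nu$ is an extreme point of the unit ball, this forces $\nu\hat D(a)$ to be a multiple of $\nu$. (This use of extreme points is familiar from the structure theory of Banach spaces [20].) The extreme points span the dual space. Hence the maps $\hat D(a)$, for $a\in[T,2T]$, are diagonal in a common basis.

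**Step 4: rank.** Formula (17) is analytic for all real $a$. So, for every real $a$, $D(a)$ preserves the chain and $\hat D(a)$ is diagonal in the same bases. Each diagonal entry $\mu(a)$ is analytic. It satisfies $\mu(3T)=1$. It also satisfies $\mu(-kT)\to0$, because $D(-kT)=FD^{k+3}F^{-k}$ and $D$ is Schur. Thus no entry is constant.

Choose $a$ at which all these entries, on all the quotients, have nonzero derivative. On the range of $E$, the map $E\,\frac{d}{da}D(a)$ is then block triangular with invertible diagonal blocks. It therefore has rank $p$. On the other hand,
$$
\tfrac{d}{da}D(a)=F\,\Phi_{A-K}(3T,a)\,K(a)\,\Phi_A(a,0)
$$
has rank at most $d$. $\square$

### B. A steady state that depends on the network

At steady state, the controller state of a regular design holds no record of how recently the agent has been informed. We now let each agent keep such a record and transmit it as a scalar confidence.

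**Theorem 3.** *Let (A1)–(A4) hold, and let $S_*$ be cyclic or absent. If $m=0$, a smooth time-invariant controller achieves robust regulation with $d_{ij}=2$. If $m\ge1$, a smooth periodic controller does so with $d_{ij}=4$.*

The construction is a continuous-time, scalar-message form of covariance intersection [21], [22].

*Proof.* We first relay a solution of $\dot v_0=Av_0$, where $A$ has imaginary spectrum. Let $c(t)$ be a periodic analytic row vector such that $c(t)e^{At}v$ vanishes identically only for $v=0$. Suppose that agent $i$ has a continuous estimate $A_i(t)$ that tends to $A$ exponentially.

The agent keeps a vector $v_i$ and a positive definite matrix $W_i$. It sends the two scalars
$$
cv_i\qquad\text{and}\qquad \gamma_i=(1+cW_i^{-1}c^\top)^{-1}.
$$
With $\gamma_0=1$, it runs
$$
\begin{aligned}
\dot W_i&=-A_i^\top W_i-W_iA_i-(1+|\mathcal N_i|)W_i+\sum_{j\in\mathcal N_i}\gamma_jc^\top c,\\
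\dot v_i&=A_iv_i+W_i^{-1}c^\top\sum_{j\in\mathcal N_i}\gamma_j(cv_j-cv_i).
\end{aligned}\tag{20}
$$

Put $\lambda_i=\min\{1,\lambda_{\min}(W_i)\}$ and $\lambda_0=1$. Variation of constants gives a constant $\beta\ge0$ with
$$
\lambda_i(t)\ge e^{-\beta(t-s)}\lambda_i(s)\qquad(t\ge s). \tag{21}
$$
Moreover, $W_i$ is bounded above, because $\gamma_j\le1$, the matrix $-A-I/2$ is Hurwitz, and $A_i-A$ is integrable. Hence solutions exist for all time.

Let $e_i=v_i-v_0$, $V_i=e_i^\top W_ie_i$, $V_0=0$ and $\delta_i=(A_i-A)v_0$. Direct calculation gives
$$
\dot V_i=-(1+|\mathcal N_i|)V_i+\sum_{j\in\mathcal N_i}\gamma_j\big[(ce_j)^2-(ce_j-ce_i)^2\big]+2e_i^\top W_i\delta_i .
$$
By the Cauchy–Schwarz inequality, $\gamma_j(ce_j)^2\le V_j$. Hence
$$
\dot V_i\le-\tfrac12V_i+\sum_{j\in\mathcal N_i}(V_j-V_i)+2\delta_i^\top W_i\delta_i .
$$
The sum is nonpositive at an index where $V_i$ is largest, and the last term decays exponentially. So $\max_iV_i$ decays exponentially.

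It remains to bound $\lambda_i$ from below. Let $\tau$ and $T_c$ be the constants of the network. The Gramian
$$
\int_s^{s+\tau}e^{A^\top(t-s-\tau)}c(t)^\top c(t)\,e^{A(t-s-\tau)}\,dt
$$
is positive definite by analyticity. It is continuous and periodic in $s$, so it is uniformly positive definite. For large $s$, the same holds with the transition matrix of $A_i$ in place of that of $A$. Also, $\gamma_j\ge\lambda_j/(1+|c|^2)$. By (20) and (21), there is $\kappa>0$ such that
$$
\lambda_i(s+\tau)\ge\kappa\lambda_j(s) \tag{22}
$$
whenever $s$ is large and the edge $j\to i$ is present on $[s,s+\tau)$.

Take any proper subset of the nodes that contains $0$. In every interval of length $T_c+2\tau$, some edge leaving this subset is present for an uninterrupted time $\tau$. Start at any large time with the subset $\{0\}$, and add one agent in each of $N$ consecutive such intervals. By (21) and (22), all $\lambda_i$ then exceed a positive constant that is independent of the starting time. Hence $e_i\to0$ exponentially.

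Since $S_*$ is cyclic, there is a row $c_*$ with $(c_*,S_*)$ observable. By (A3), the row $c=(c_*,1,0,\dots,1,0)$ makes $(c,S(\omega))$ observable for all $\omega\in\Omega$.

If $m=0$, apply (20) to $v_0=w_0$ with this row. If $m\ge1$, use two copies of (20). The first relays $v_0=\omega_0$, with $A_i=A=0$ and $c(t)=(\cos t,\dots,\cos mt)$, and produces $\omega_i$. The second relays $w_0$, with $A_i=S(\omega_i)$ and the constant row above. In both cases Lemma 1 gives robust regulation. $\square$

## VI. Example

The example of [8] has four agents, no disturbances, and a sinusoidal reference generated by $S=2R$. Thus $r=2$, and $m=1$ if the frequency is unknown. The controller in [8] exchanges $w_i$, a $2\times2$ matrix and one frequency, which is seven signals. Theorem 1 shows that the least number for a regular controller is three. If the frequency is known, it is two.

To see how one signal can fail, suppose that the frequency is known and consider two agents with the output-coupled generator
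$$
\dot w_i=Sw_i+c^\top\sum_{j\in\mathcal N_i}(cw_j-cw_i),\qquad c=(1,0).
$$
In the coordinates $\theta_i=e^{-St}(w_i-w_0)$,
$$
\dot\theta_i=u(t)u(t)^\top\sum_{j\in\mathcal N_i}(\theta_j-\theta_i),\qquad u(t)=(\cos2t,\sin2t)^\top .
$$
Activate the edges $0\to1$, $2\to1$, $1\to2$ and $0\to2$ for a short time $\tau$, starting at $0$, $\pi/8$, $\pi/4$ and $3\pi/8$, respectively. Repeat with period $\pi/2$. This network is admissible.

Let $U_1,\dots,U_4$ be the values of $uu^\top$ at the four starting times. The transition matrix over one period is $I-\tau\mathcal L+O(\tau^2)$, where
$$
\mathcal L=\begin{bmatrix}U_1+U_2&-U_2\\-U_3&U_3+U_4\end{bmatrix}.
$$
Both diagonal blocks have determinant $1/2$, and
$$
(U_1+U_2)^{-1}U_2\,(U_3+U_4)^{-1}U_3=\operatorname{diag}(0,2).
$$
Hence $\det\mathcal L=-1/4$. So $\mathcal L$ has a negative real eigenvalue, and the generator is unstable for all small $\tau$. With three or more agents, Theorem 1 shows that no other linear time-invariant or periodic design with scalar messages achieves both internal stability and regulation on all admissible networks.

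## VII. Conclusions

We have proved a converse to the distributed internal model principle. Suppose that at least three agents without local disturbances must track an observable exosystem over all admissible directed networks. Then a regular controller, or a linear internally stable one, must send at least $r+m$ signals on every link between agents. The consensus-based architecture attains this number. For identical analytic diffusive generators and arbitrarily many agents, the bound survives any prescribed dwell time. For cyclic exosystems, it can be avoided by nonlinear controllers that keep and transmit a network-dependent confidence.

We have not determined the least message dimension for two agents, for agents that can learn about the exosystem from a local disturbance, or for controllers outside the two classes of Theorem 1.

## References

[1] E. J. Davison, "The robust control of a servomechanism problem for linear time-invariant multivariable systems," *IEEE Trans. Autom. Control*, vol. 21, 1976.

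[2] B. A. Francis and W. M. Wonham, "The internal model principle of control theory," *Automatica*, vol. 12, 1976.

[3] P. Wieland, R. Sepulchre, and F. Allgöwer, "An internal model principle is necessary and sufficient for linear output synchronization," *Automatica*, vol. 47, 2011.

[4] L. Scardovi and R. Sepulchre, "Synchronization in networks of identical linear systems," *Automatica*, vol. 45, 2009.

[5] Y. Su and J. Huang, "Cooperative output regulation with application to multi-agent consensus under switching network," *IEEE Trans. Syst., Man, Cybern. B*, vol. 42, 2012.

[6] H. Cai, F. L. Lewis, G. Hu, and J. Huang, "Cooperative output regulation of linear multi-agent systems by the adaptive distributed observer," *Proc. IEEE Conf. Decision and Control*, 2015.

[7] W. Liu and J. Huang, "Adaptive leader-following consensus for a class of higher-order nonlinear multi-agent systems with directed switching networks," arXiv:1601.07071.

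[8] K. Cai, "On distributed internal model principle for output regulation over time-varying networks of linear heterogeneous agents," arXiv:1604.05481.

[9] S. Kawamura, K. Cai, and M. Kishida, "Distributed output regulation of heterogeneous uncertain linear agents," arXiv:1803.00920.

[10] T. Liu, S. Wang, and J. Huang, "An adaptive distributed observer for a class of uncertain linear leader systems over jointly connected switching networks and its application," *IEEE Trans. Autom. Control*, vol. 69, 2024.

[11] Y. Su and J. Huang, "Stability of a class of linear switching systems with applications to two consensus problems," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[12] Y. Chen, T. Liu, and J. Huang, "Leader-following consensus over jointly connected switching networks is achievable for exponentially unstable linear systems," arXiv:2602.07975.

[13] L. Wang, Z. Ren, D. Yuan, and G. Shi, "Distributed solvers for network linear equations with scalarized compression," arXiv:2401.06332.

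[14] S. E. Tuna, "Conditions for synchronizability in arrays of coupled linear systems," arXiv:0811.3530.

[15] F. Mazenc and L. Praly, "Adding integrations, saturated controls, and stabilization for feedforward systems," *IEEE Trans. Autom. Control*, vol. 41, 1996.

[16] J. Huang, *Nonlinear Output Regulation: Theory and Applications*. SIAM, 2004.

[17] H. Radjavi and P. Rosenthal, "Limitations on the size of semigroups of matrices," *Semigroup Forum*, vol. 76, 2008.

[18] I. Daubechies and J. C. Lagarias, "Sets of matrices all infinite products of which converge," *Linear Algebra Appl.*, vol. 161, 1992.

[19] L. Moreau, "Stability of continuous-time distributed consensus algorithms," *Proc. IEEE Conf. Decision and Control*, 2004.

[20] E. M. Alfsen and E. G. Effros, "Structure in real Banach spaces," *Ann. of Math.*, vol. 96, 1972.

[21] S. J. Julier and J. K. Uhlmann, "A non-divergent estimation algorithm in the presence of unknown correlations," *Proc. American Control Conf.*, 1997.

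[22] G. Battistelli and L. Chisci, "Kullback–Leibler average, consensus on probability densities, and distributed state estimation with guaranteed stability," *Automatica*, vol. 50, 2014.

## Appendix

*Proof of Lemma 2.* The finite-dimensional algebra $\mathcal A=\operatorname{span}\mathcal S$ acts faithfully and irreducibly. By Wedderburn's theorem, its only two-sided ideals are $0$ and $\mathcal A$.

Consider those $a\in\mathcal A$ for which $\operatorname{tr}(a\Phi)$ is bounded over $\mathcal S$. They form a two-sided ideal, since $\operatorname{tr}(\Phi_1a\Phi_2\Phi)=\operatorname{tr}(a\Phi_2\Phi\Phi_1)$. This ideal contains $E$, so it is $\mathcal A$.

The kernel of the bilinear form $\operatorname{tr}(ab)$ on $\mathcal A$ is also a two-sided ideal. It does not contain $I$, so it is zero. Hence every linear functional on $\mathcal A$ has the form $\operatorname{tr}(a\,\cdot)$ and is bounded on $\mathcal S$. Thus $\mathcal S$ is bounded. $\square$

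*Proof of Lemma 3.* Let $\mathcal H$ be the affine hull of the images of $y_0$ under all finite compositions of maps in $\mathcal F$, including the empty composition. It is closed and $\mathcal F$-invariant, so it contains $y_1$.

Choose compositions $c_0,\dots,c_k$, of lengths $\ell_0,\dots,\ell_k$, such that the points $c_l(y_0)$ form an affine basis of $\mathcal H$. Let $\bar y$ be their barycenter, and put $y^\pm=\bar y\pm\frac\varepsilon2(y_1-y_0)$. For small $\varepsilon>0$, both points have positive barycentric coordinates.

For any $y\in\mathcal H$, the points $c_l(a_0^{L-\ell_l}(y))$ lie in $\mathcal H$ and tend to $c_l(y_0)$ as $L\to\infty$. For all large $L$, they form an affine basis in which $y^\pm$ still have positive coordinates. Only finitely many starting points $y$ are required, so one $L_0$ serves for all of them. $\square$

*Proof of Lemma 4.* (a) We may assume that the $\lambda_k$ are distinct, that the upper limit is finite, and that the sequence is not identically zero. There are integers $n_l\to\infty$ with $\lambda_k^{n_l}\to1$ for all $k$. Hence any sequence $\sum_kc_k\lambda_k^n$ returns arbitrarily close to each of its values at arbitrarily late times. Applied to the coefficient of the highest power of $n$ in $b_n$, this shows that all $p_k$ are constant. Then $b_{n_l}\to b_0$.

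(b) Every infinite sequence has an initial product of norm at most $1/2$. By König's lemma, there is $k$ such that this always happens within $k$ factors. Any product of $n$ factors therefore splits into at least $\lfloor n/k\rfloor$ consecutive products of norm at most $1/2$, and a remainder of fewer than $k$ factors. Its norm is at most a fixed constant times $2^{-\lfloor n/k\rfloor}$. $\square$
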